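# What Does an Action Cost When an Approximate Model Is Given?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate model, such as a simulator, allows a reinforcement learning agent to discard clearly bad actions. Feng, Yin and Yang (2019) then spend $\widetilde O(H^3/\varepsilon^2)$ samples on each remaining action, where $H$ is the effective horizon and $\varepsilon$ is the accuracy. *How far can this price be lowered?* For a model with total-variation error $\beta$, we show that an action with gap $\Delta$ in the model costs $\min\{1,\beta H/\Delta\}\,H^3/\varepsilon^2$ samples. It costs nothing once $\Delta\gtrsim\min\{\beta H^2,\beta^2H^3/\varepsilon\}$, although it may still be optimal. Adding $H^3/\varepsilon^2$ per state gives an upper bound for every model. We prove a matching lower bound for arbitrary prescribed gaps up to $H/8$, whenever one alternative action per state survives elimination on average. The bounds match up to a logarithmic factor and a constant factor in $\beta$. Elimination thus loses a factor of up to $H$ at high accuracy and an unbounded factor at low accuracy. We also determine the complexity when only the model's optimal $Q$-function is given, and find that it can be arbitrarily larger.

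## 1 Introduction

Reinforcement learning (RL) agents are usually prepared in a simulator, because interaction with the real system is slow or costly. No simulator is exact. Some real samples are still needed, and the agent must decide where to spend them.

Feng, Yin and Yang (2019) formalized this problem. The agent knows a Markov decision process (MDP) $\mathcal M_0$ within total-variation distance $\beta$ of the true MDP $\mathcal M$. With $H=1/(1-\gamma)$, an action whose gap in $\mathcal M_0$ exceeds $2\beta H^2$ cannot be optimal in $\mathcal M$. Their algorithm removes such actions and learns the others from scratch. It treats a barely surviving action like a tied one, and for $\beta\ge 1/H$ it removes nothing. This raises a question:

> *How many real samples does an action cost, given its gap in the approximate model?*

The table gives the answer in units of $H^3/\varepsilon^2$, ignoring constants and logarithms. It applies to $\varepsilon\lesssim\min\{H,\beta H^2\}$; beyond that range no samples are needed. We prove upper and lower bounds for both of the last two columns.

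| Gap $\Delta$ in $\mathcal M_0$ | Elimination | Given $\mathcal M_0$ | Given only its $Q$-function |
|---|---|---|---|
| $\Delta\lesssim\beta H$ | $1$ | $1$ | $1$ |
| $\beta H\lesssim\Delta\lesssim\min\{\beta H^2,\beta^2H^3/\varepsilon\}$ | $1$ | $\beta H/\Delta$ | $\beta H/\Delta$ |
| $\beta^2H^3/\varepsilon\lesssim\Delta\lesssim\beta H^2$ | $1$ | $0$ | $\min\{1,\beta H\}^2\,\beta H/\Delta$ |
| $\Delta\gtrsim\beta H^2$ | $0$ | $0$ | $0$ |

The upper bounds rest on a budget. A true optimal policy takes actions with gap at least $\Delta$ only $O(\beta H^2/\Delta)$ times in discounted expectation, so errors on those actions have few chances to accumulate. For the lower bounds we build an MDP in which, at all gap scales at once, each contested action is optimal and can exhaust this budget.

### 1.1 Related Work

The closest work is Feng et al. (2019). They prove a lower bound of $H^3/\varepsilon^2$ per action for $\beta>1/(10H)$ and $\varepsilon=O(\beta H)$. It is proved for a family in which every action leads to states of its own, so that states outnumber contested actions. Our results show that this feature is essential for their conclusion. They also cover small $\beta$ and large $\varepsilon$.

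Without a prior model, the complexity for $S$ states and $A$ actions is $\widetilde\Theta(SAH^3/\varepsilon^2)$ (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020; Zurek and Chen, 2026). Zanette et al. (2019) refine it using the gaps of the *true* MDP. Wu et al. (2026) also use the true gaps, for episodic RL with data from shifted dynamics. In our hard instances the contested actions have true gap zero.

Other forms of prior knowledge have been studied. Jiang (2018) counts incorrect state-action pairs. Golowich and Moitra (2022) use predicted $Q$-values to reduce regret. Lyu et al. (2025) show that a predicted kernel of unknown accuracy does not improve the worst-case rate. To our knowledge, neither the inverse-gap price nor the separation between the last two columns was known.

Several of our tools are standard. We use the performance difference identity (Kakade and Langford, 2002), total variance bounds (Azar et al., 2013), reference values (Sidford et al., 2018), and pessimism with a leave-one-out analysis (Agarwal et al., 2020; Li et al., 2024). Our mean estimator is in the spirit of Catoni (2012).

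**Outline.** Section 2 fixes the setting and Section 3 states the results. Section 4 contains the analysis, Section 5 discusses unknown $\beta$ and the scope of the bounds, and Section 6 concludes.

## 2 Preliminary

Constants in $O$ and $\Omega$ are absolute, and a tilde hides logarithms. Throughout, $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$ and $\beta\in(0,1]$. We put
$$G=\beta H^2,\qquad \theta=\min\{1,\beta H\}.$$

**Markov Decision Process.** An MDP has $S$ states, a finite action set at each state, transitions $p$, and rewards $r(s,a,s')\in[0,1]$. For a *pair* $i=(s,a)$ we write $s_i=s$, $p_i=p(\cdot\mid s,a)$, and
$$\mu_i(V)=\mathbb E_{s'\sim p_i}\big[r(s,a,s')+\gamma V(s')\big].$$
A policy $\pi$ maps states to actions. It is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ at every state. The symbols $V^*,Q^*,\mu_i$ refer to $\mathcal M$, and $V_0,Q_0,\mu_i^0$ are their counterparts in $\mathcal M_0$.

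**TV-distance for MDPs.** As in Feng et al. (2019), $\mathcal M$ is *within $\beta$* of $\mathcal M_0$ if they share states, actions and discount, $\|r-r_0\|_\infty\le\beta$, and $\|p_i-p_{0,i}\|_1\le\beta$ for every $i$.

**Generative Model.** A query at a pair $i$ returns an independent $s'\sim p_i$ and its reward. Queries may be adaptive.

**Gap Profile.** A gap profile is a vector $\Delta\ge0$ indexed by pairs, together with a policy $\pi_0$ such that $\Delta_{(s,\pi_0(s))}=0$. The pairs $(s,\pi_0(s))$ are *defaults*, and the others are *alternatives*. We say that $\mathcal M_0$ has this profile if $V_0(s_i)-Q_0(i)=\Delta_i$ for all $i$.

## 3 Main Results

The upper bound of Feng et al. depends on $\mathcal M_0$ only through its gap profile. We ask for the best bound of this kind.

**Problem 1.** Fix a gap profile and $\beta,\varepsilon,\delta$. A *model learner* receives $\mathcal M_0$, while a *value learner* receives only $Q_0$. For every $\mathcal M_0$ with this profile and every $\mathcal M$ within $\beta$ of it, the learner must return an $\varepsilon$-optimal policy for $\mathcal M$ with probability at least $1-\delta$. What are the smallest worst-case expected numbers of queries, $n_{\rm mod}$ and $n_{\rm val}$?

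Clearly $n_{\rm mod}\le n_{\rm val}$. The elimination algorithm is a value learner.

At a *level* $b>0$, call a pair *retained* if $\Delta_i\le bH^2$, and give it the weight
$$w_i=\min\{1,\,bH/\Delta_i\}\in[1/H,1],$$
with $w_i=1$ if $\Delta_i=0$. A retained pair is *near* if $\Delta_i\le b^2H^3/\varepsilon$ and *far* otherwise. Let $N(b)$ count the retained alternatives, and let
$$W(b)=\sum_{\text{near alternatives}}w_i,\qquad W'(b)=\sum_{\text{far alternatives}}w_i.$$

Algorithm 1 samples near pairs in proportion to their weights. For a far pair it copies the prior model or, if only $Q_0$ is available, estimates a correction to $Q_0$.

**Algorithm 1: Inverse-Gap Sampling**

1. If $\varepsilon\ge2G$, return $\pi_0$. Otherwise classify the pairs at level $4\beta$ and keep the retained ones.
2. Label near pairs *direct*. A model learner labels far pairs *copied*. A value learner labels them *shifted* if $\beta H<1$, and direct otherwise.
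3. Let $Z$ count the direct and shifted pairs, and put $L=\log(202ZH^2/(\varepsilon\delta))$. Let $B_i=H$ for direct pairs and $B_i=G$ for shifted pairs. For each of them set
$$\lambda_i=\frac{\varepsilon}{400B_i^2},\qquad n_i=\Big\lceil\frac{10^5B_i^2Hw_iL}{\varepsilon^2}\Big\rceil,$$
and draw $n_i$ samples $(s'_j,r_j)$.
4. For a copied pair, let $F_i(V)=\mu_i^0(V)-\beta H$. For a sampled pair, let
$$F_i(V)=-\frac1{\lambda_i}\log\Big(\frac1{n_i}\sum_je^{-\lambda_iX_j(V)}\Big)-\frac{14L}{\lambda_in_i},$$
$$X_j(V)=\begin{cases}r_j+\gamma V(s'_j)&\text{if $i$ is direct},\\ Q_0(i)-\beta H+\gamma(V-V_0)(s'_j)&\text{if $i$ is shifted}.\end{cases}$$
5. Put $V_-=\max\{0,V_0-G\}$ and $V_+=\min\{H,V_0+G\}$. Let $(\mathcal TV)(s)$ be $\max_aF_{(s,a)}(V)$ clipped to $[V_-(s),V_+(s)]$. Compute the fixed point $\widehat V$ of $\mathcal T$.
6. Return $\widehat\pi$, where $\widehat\pi(s)=\pi_0(s)$ if $\widehat V(s)=V_-(s)$, and $\widehat\pi(s)\in\arg\max_aF_{(s,a)}(\widehat V)$ otherwise.

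Each $F_i$ is $\gamma$-Lipschitz in the supremum norm, so the fixed point exists and is unique.

**Theorem 1 (Main Result – Upper Bound).** *For every gap profile, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm 1 solves Problem 1 and gives*
$$n_{\rm mod}=O\Big(\frac{H^3L}{\varepsilon^2}\big[S+W(4\beta)\big]\Big),\qquad n_{\rm val}=O\Big(\frac{H^3L}{\varepsilon^2}\big[S+W(4\beta)+\theta^2W'(4\beta)\big]\Big).$$

**Theorem 2 (Main Result – Lower Bound).** *Take any gap profile with $S\ge4$, at least two single-action states, and all gaps at most $H/8$. Let $b=\beta/1000$, $0<\varepsilon\le\min\{H/400,\,bH^2\}$ and $0<\delta\le1/8$. Then*
$$n_{\rm mod}=\Omega\Big(\frac{H^3\log(1/\delta)}{\varepsilon^2}\big[\min\{S,N(b)\}+W(b)\big]\Big),$$
$$n_{\rm val}=\Omega\Big(\frac{H^3\log(1/\delta)}{\varepsilon^2}\big[\min\{S,N(b)\}+W(b)+\theta^2W'(b)\big]\Big).$$

If $N(b)\ge S$, the theorems agree up to the logarithm and the constant in the level. If $N(b)<S$, Theorem 2 says that every retained alternative costs the full price. Algorithm 1 samples non-adaptively, whereas Theorem 2 allows adaptive learners.

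For $\varepsilon\le bH$, all retained pairs are near and have weight at least $1/H$. The price paid by elimination can then be lowered by at most a factor $H$. The corollaries below show that this factor is attained, and that the saving is unbounded for larger $\varepsilon$. In both, $S,\varepsilon,\delta$ are as in Theorem 2 and exactly two states have a single action.

**Corollary 1 (Evenly Spread Gaps).** *Suppose each other state has $A\ge125/\beta$ actions, with gaps $jH/(8A)$ for $0\le j<A$. Then $n_{\rm mod}$ and $n_{\rm val}$ are both $\widetilde\Theta(\beta SAH^3/\varepsilon^2)$.*

Here elimination keeps $\Theta(\theta SA)$ pairs, so it loses a factor $\min\{H,1/\beta\}$ up to logarithms. In particular, the model helps even when no action can be eliminated.

**Corollary 2 (Equal Gaps).** *Suppose each other state has $A$ alternatives with a common gap $\Delta$, where $\beta H\le\Delta\le\min\{H/8,\beta H^2/1000\}$.*

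*(a) If $\varepsilon\le10^{-6}\beta^2H^3/\Delta$, both complexities are $\widetilde\Theta\big(S(1+A\beta H/\Delta)H^3/\varepsilon^2\big)$.*

*(b) If $\varepsilon>16\beta^2H^3/\Delta$, then $n_{\rm mod}=\widetilde\Theta(SH^3/\varepsilon^2)$ uniformly in $A$, while $n_{\rm val}=\widetilde\Theta\big(S(1+\theta^2A\beta H/\Delta)H^3/\varepsilon^2\big)$.*

Case (b) occurs, for example, with $\beta=1/H$, $\Delta=H/1000$, $\varepsilon=\sqrt H$ and $H$ large. There $n_{\rm val}/n_{\rm mod}\to\infty$ as $A\to\infty$.

## 4 Analysis

This section presents the lemmas and the hard instances. Proofs of the lemmas and the remaining calculations are in Appendix A.

### 4.1 Proofs of the Upper Bound

Fix an optimal policy $\pi^*$ of $\mathcal M$ and a start state $s_0$. Let $d(i)=\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi^*}((s_t,a_t)=i)$, so that $\sum_id(i)=H$. Telescoping gives, for all functions $h$ and $V$ on the states,
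$$\sum_id(i)\big[\gamma p_ih-h(s_i)\big]=-h(s_0),\qquad \sum_id(i)\big[\mu_i(V)-V(s_i)\big]=V^*(s_0)-V(s_0).\tag{1}$$

The first two parts of the next lemma are the usual simulation bounds. The third is the budget.

**Lemma 1.**

*(a) For $V\in[0,H]^S$, we have $|\mu_i(V)-\mu_i^0(V)|\le\beta H$.*

*(b) The policy $\pi_0$ is $2G$-optimal, and $\pi^*$ uses only pairs with $\Delta_i\le2G$.*

*(c) We have $\sum_id(i)\Delta_i\le2G$.*

Thus $d$ is supported on pairs retained at level $4\beta$. At that level $1/w_i\le1+\Delta_i/(4\beta H)$, and far pairs have $\Delta_i>16\beta^2H^3/\varepsilon$. Part (c) yields
$$\sum_i\frac{d(i)}{w_i}\le2H,\qquad 2\beta H\sum_{i\text{ far}}d(i)\le\frac\varepsilon4.\tag{2}$$
The first inequality justifies the smaller sample sizes. The second justifies trusting the prior model on far pairs.

Let $\sigma_i^2(V)$ be the variance of $X_j(V)$ for fixed $V$, and put $\xi=\varepsilon/(100H)$.

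**Lemma 2.** *With probability at least $1-\delta$, every retained pair satisfies*
$$-2\xi\le\mu_i(\widehat V)-F_i(\widehat V)\le3\xi+2\beta H\,\mathbf 1\{i\text{ far}\}+2\lambda_i\sigma_i^2(\widehat V)+\frac{21L}{\lambda_in_i}.$$
*The last two terms are omitted for copied pairs.*

**Lemma 3.** *If $\|h\|_\infty\le B$, then*
$$\sum_id(i)\operatorname{Var}_{p_i}(\gamma h)\le2B^2+4B\sum_id(i)\big(\gamma p_ih-h(s_i)\big)^+.$$

Theorem 1 follows by summing Lemma 2 against $d$. Lemma 3 controls the variances, with $h=\widehat V$ for direct pairs and $h=\widehat V-V_0$ for shifted pairs.

### 4.2 Proofs of the Lower Bound

We now work at level $b=\beta/1000$, under the assumptions of Theorem 2.

**Definition 1.** Let $\mathcal M_1$ be within $\beta$ of $\mathcal M_0$. A pair $i$ is *$K$-decisive* for a type of learner if there are MDPs $\mathcal M^+$ and $\mathcal M^-$ such that:

1. each is within $\beta$ of a prior model that gives the learner the same input as $\mathcal M_0$;
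2. each differs from $\mathcal M_1$ only in $p_i$, with unchanged support and $\mathrm{KL}(p_i\|p_i^\pm)\le K$;
3. no policy is $\varepsilon$-optimal for both.

**Lemma 4.** *On $\mathcal M_1$, a correct learner with finite worst-case expected cost queries each $K$-decisive pair at least $\log(1/(4\delta))/(2K)$ times in expectation.*

**Construction of the Hard Case.** Make two single-action states absorbing and call them $\top$ and $\bot$. The other states are *ordinary*. In all our models, a transition earns $1$ if it enters $\top$, $0$ if it enters $\bot$, and $1/2$ otherwise. At ordinary states we use the centered values $u=V-H/2$ and $q=Q-H/2$. They satisfy
$$q(i)=\frac H2\big(p_i(\top)-p_i(\bot)\big)+\gamma\sum_{s'\text{ ordinary}}p_i(s')u(s').\tag{3}$$
For $|t|\le H/2$, an *exit of value $t$* moves to $\top$ with probability $1/2+t/H$ and to $\bot$ otherwise. Its centered value is $t$.

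Each construction specifies numbers $u_0(s)\in[-H/4,0]$ and the transitions of some pairs. Every unspecified pair $i$ at an ordinary state is an exit of value $u_0(s_i)-\Delta_i\in[-3H/8,0]$, in all models.

**Prior Model and True Model: Loops.** Form $\lfloor(S-2)/2\rfloor$ disjoint couples $(x,z)$ of ordinary states. Put
$$\kappa=1-\gamma+\frac{\gamma\beta}2,\qquad g=\frac{\beta H}{8\kappa}.$$
Set $u_0(z)=-g$ in each couple, and $u_0=0$ elsewhere.

The default at $z$ stays at $z$ with probability $1-\beta/2$. With the remaining probability it takes an exit of value $-H/4$ in $\mathcal M_0$, but returns to $x$ in $\mathcal M_1$. This is the only difference between the two models.

Call the retained alternatives at $x$ *active*. For an active pair $i$, put
$$m_i=\min\Big\{H,\frac{G}{\Delta_i}\Big\},\qquad \tau_i=\frac1{8m_i},\qquad f_i=\frac{\Delta_i}{\gamma g}.$$
This pair moves to $(\top,\bot,z,x)$ with probabilities $(\tau_i,\tau_i,f_i,1-2\tau_i-f_i)$.

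In $\mathcal M_0$, the state $z$ is a trap, and the risk of entering it creates the gap $\Delta_i$. In $\mathcal M_1$, the agent recovers from $z$. Every active pair is then optimal and can be used $\Omega(m_i)$ times. One state $z$ serves all the actions at $x$, whatever their gaps.

**Lemma 5.** *The loop model $\mathcal M_0$ has the prescribed profile, and $\mathcal M_1$ is within $\beta$ of it. Every near active pair is $O(\varepsilon^2/(H^2m_i))$-decisive for both types of learner. Every active pair is $O(\varepsilon^2/(\theta^2H^2m_i))$-decisive for value learners.*

For far pairs, the required perturbation may leave the ball around $\mathcal M_0$. In that case we perturb the prior model too, in a direction that preserves $Q_0$.

**Prior Model and True Model: Relays.** This construction adapts those of Azar et al. (2013) and Feng et al. (2019). Choose $k=\min\{N(b),\lfloor(S-2)/2\rfloor\}$ retained alternatives $i$. Give each its own ordinary state $y_i$, distinct from the states of all the chosen pairs. Set $u_0(y_i)=-\Delta_i/\gamma$, and $u_0=0$ elsewhere.

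The pair $i$ moves to $y_i$. The default at $y_i$ stays there with probability $\gamma$ and otherwise takes an exit of value $t_i$. We let $t_i=-(1+\gamma)\Delta_i/\gamma$ in $\mathcal M_0$ and $t_i=0$ in $\mathcal M_1$.

**Lemma 6.** *The relay model $\mathcal M_0$ has the prescribed profile, and $\mathcal M_1$ is within $\beta$ of it. The default at each $y_i$ is $O(\varepsilon^2/H^3)$-decisive for both types of learner.*

*Proof of Theorem 2.* We have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ and $\lfloor(S-2)/2\rfloor\ge S/5$. Lemmas 4 and 6 therefore give the term $\min\{S,N(b)\}$.

In the loop construction, choose as the states $x$ those that contribute most to $W(b)$, or to $W(b)+\theta^2W'(b)$ for value learners. They carry at least a third of the total. Since $m_i\ge Hw_i$, summing Lemma 4 over the decisive pairs of Lemma 5 gives the remaining terms. The larger of the two lower bounds is at least half their sum. ∎

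## 5 Further Discussion

### 5.1 Unknown $\beta$

With a fixed sample budget, the inverse-gap price can be attained from the *ranking* of the gaps alone. We use the $1/\text{rank}$ allocation from best-arm identification (Abbasi-Yadkori et al., 2018).

Let $Z$ now count all pairs, and sort them by increasing gap with defaults first. Given $T$, draw $\lfloor T/j\rfloor$ samples from the $j$th pair. Treat every sampled pair as direct and discard the rest. Run steps 4–6 of Algorithm 1 with $V_-=0$, $V_+=H$, and $\lambda_i,L$ as in step 3. This uses at most $T(1+\log Z)$ samples and never refers to $\beta$.

**Proposition 1.** *Let $\varepsilon\le H$. If $\mathcal M$ is within $\beta$ of $\mathcal M_0$ and*
$$T\ge2\cdot10^5\,\big[S+W(4\beta)+W'(4\beta)\big]\,H^3L/\varepsilon^2,$$
*then the output is $\varepsilon$-optimal with probability at least $1-\delta$.*

For $\varepsilon\le4\beta H$ we have $W'(4\beta)=0$, so this recovers Theorem 1 up to logarithms. The procedure does not certify that its budget was sufficient.

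### 5.2 Scope of the Lower Bound

Theorem 2 concerns the hardest prior model with the given gaps. A particular prior model can be easier. The assumptions on the profile leave room for the construction: since gaps never exceed $H$, the profile of any MDP satisfies them after division by $8$ and the addition of at most three single-action states. The thresholds in the table are located only up to constant factors, which we have not optimized.

## 6 Conclusion and Future Work

An approximate model limits how often a true optimal policy can use each action. This gives a sample cost inversely proportional to the gap, and our lower bounds show that no bound based on the gaps can do better. At low accuracy, the model's transitions give a further saving that its $Q$-function cannot provide. It remains open to find the exact thresholds and logarithms, and the corresponding prices for other distances between MDPs.

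## A Proofs of the Main Results

### A.1 Proofs of the Upper Bound

*Proof of Lemma 1.* (a) Since $r_0+\gamma V\in[0,H]$ and $H\ge2$,
$$|\mu_i(V)-\mu_i^0(V)|\le|p_i(r-r_0)|+|(p_i-p_{0,i})(r_0+\gamma V-H/2)|\le\beta+\beta H/2\le\beta H.$$

(b) By (a), $\|Q^*-Q_0\|_\infty\le\beta H+\gamma\|Q^*-Q_0\|_\infty$. Hence $\|V^*-V_0\|_\infty\le\|Q^*-Q_0\|_\infty\le G$. The same contraction argument gives $\|V^{\pi_0}-V_0\|_\infty\le G$, so $\pi_0$ is $2G$-optimal. If $\pi^*$ uses $i$, then $Q_0(i)\ge V^*(s_i)-G\ge V_0(s_i)-2G$.

(c) Apply (1) with $V=V_0$. It gives $-G\le V^*(s_0)-V_0(s_0)\le\sum_id(i)(\beta H-\Delta_i)=G-\sum_id(i)\Delta_i$. ∎

*Proof of Lemma 2.* For copied pairs the claim is Lemma 1(a). Fix a sampled pair and drop the index from $\lambda_i,n_i,\sigma_i,B_i$.

First fix $V$ with $V_-\le V\le V_+$. Let $\bar\mu=\mathbb EX_j(V)$, $y_j=-\lambda(X_j(V)-\bar\mu)$, $v=\lambda^2\sigma^2(V)$ and $\nu=L/n$. The variable $X_j(V)$ lies in an interval of length $2B$, and $\varepsilon\le2B$, so $|y_j|\le1$. On $[-1,1]$,
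$$1+y+y^2/3\le e^y\le1+y+y^2,\qquad (e^y-1)^2\le3y^2.$$
Thus $e^{y_j}$ has mean in $[1+v/3,1+v]$ and variance at most $3v$. Its range has length less than $3$. By Bernstein's inequality, with probability at least $1-2e^{-L}$, the average $Y=\frac1n\sum_je^{y_j}$ is within $\sqrt{6v\nu}+2\nu\le v/3+7\nu$ of its mean. On this event,
$$1-7\nu\le Y\le1+2v+7\nu.$$
It follows that $-14\nu\le\log Y\le2v+7\nu$. For the left side, use $\log(1-7\nu)\ge-14\nu$ if $7\nu\le1/2$, and $Y\ge1/e$ otherwise. Since $F_i(V)=\bar\mu-(\log Y+14\nu)/\lambda$,
$$0\le\bar\mu-F_i(V)\le2\lambda\sigma^2(V)+\frac{21L}{\lambda n}.\tag{4}$$
For direct pairs, $\bar\mu=\mu_i(V)$. For shifted pairs, $\mu_i(V)-\bar\mu=\mu_i(V_0)-Q_0(i)+\beta H\in[0,2\beta H]$.

We now pass to $\widehat V$. For a state $s$ and $c\in[V_-(s),V_+(s)]$, replace coordinate $s$ of $\mathcal T$ by the constant $c$, and call the resulting fixed point $V^{s,c}$. It is independent of the samples at $s$. Uniqueness gives $\widehat V=V^{s,\widehat V(s)}$, and contraction gives $\|V^{s,c}-V^{s,c'}\|_\infty\le|c-c'|$.

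Take a $\xi$-net of at most $101H^2/\varepsilon$ values of $c$ for each state. By a union bound, with probability at least $1-\delta$, inequality (4) holds at $V^{s_i,c}$ for every sampled pair $i$ and every net point. For each $i$, one of these vectors is within $\xi$ of $\widehat V$.

The functions $F_i,\mu_i,\sigma$ are $1$-Lipschitz, and $\sigma\le B$. Moving to $\widehat V$ therefore changes $\mu_i-F_i$ by at most $2\xi$, and changes $2\lambda\sigma^2$ by at most $4\lambda B\xi\le\xi$. ∎

*Proof of Lemma 3.* Put $D_i=\gamma p_ih-h(s_i)$. Then
$$\operatorname{Var}_{p_i}(\gamma h)\le\gamma p_ih^2-(\gamma p_ih)^2\le\big[\gamma p_ih^2-h(s_i)^2\big]+2B|D_i|.$$
By (1), the bracket has a nonpositive sum against $d$. Also by (1), $\sum_id(i)|D_i|=2\sum_id(i)D_i^++h(s_0)$. The claim follows. ∎

*Proof of Theorem 1.* Lemma 1(b) handles $\varepsilon\ge2G$, so let $\varepsilon<2G$. The quantities rounded up in step 3 are at least $1$. Rounding thus costs at most a factor $2$, which gives the stated sample counts. We prove correctness on the event of Lemma 2.

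Lemma 1(a) gives $|\mu_i(\widehat V)-Q_0(i)|\le\beta H+\gamma G=G$. Since also $\mu_i(\widehat V)\in[0,H]$,
$$\mu_{(s,\pi_0(s))}(\widehat V)\ge V_-(s),\qquad \mu_i(\widehat V)\le V_+(s_i).\tag{5}$$

If $\widehat V(s)>V_-(s)$, then $\widehat V(s)\le F_{(s,\widehat\pi(s))}(\widehat V)\le\mu_{(s,\widehat\pi(s))}(\widehat V)+2\xi$. If $\widehat V(s)=V_-(s)$, the same final bound follows from (5). Iterating it gives
$$V^{\widehat\pi}\ge\widehat V-2\xi H=\widehat V-0.02\,\varepsilon.\tag{6}$$

Put $\rho_i=(\mu_i(\widehat V)-\widehat V(s_i))^+$ and $R=\sum_id(i)\rho_i$. By (1), $V^*(s_0)-\widehat V(s_0)\le R$. Consider a retained pair $i$. If $\widehat V(s_i)=V_+(s_i)$, then $\rho_i=0$ by (5). Otherwise $\widehat V(s_i)\ge F_i(\widehat V)$. In both cases, $\rho_i$ is at most the right side of Lemma 2.

For $h=\widehat V$ we have $\gamma p_ih-h(s_i)\le\rho_i$. Direct pairs satisfy $\sigma_i^2(\widehat V)\le1/2+2\operatorname{Var}_{p_i}(\gamma\widehat V)$. Lemma 3 and $\varepsilon\le H$ give
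$$\sum_{i\text{ direct}}2d(i)\lambda_i\sigma_i^2(\widehat V)\le\frac{\varepsilon}{200H^2}\,(5H^2+8HR)\le0.025\,\varepsilon+0.04R.$$

For $h=\widehat V-V_0$ we have $\|h\|_\infty\le G$ and
$$\gamma p_ih-h(s_i)=\big[\mu_i(\widehat V)-\widehat V(s_i)\big]+\big[V_0(s_i)-\mu_i(V_0)\big]\le\rho_i+\Delta_i+\beta H.$$
By Lemma 1(c), the right side sums against $d$ to at most $R+3G$. Lemma 3 and $\varepsilon<2G$ give
$$\sum_{i\text{ shifted}}2d(i)\lambda_i\sigma_i^2(\widehat V)\le\frac{\varepsilon}{200G^2}\,(14G^2+4GR)\le0.07\,\varepsilon+0.04R.$$

Finally, $21L/(\lambda_in_i)\le0.084\,\varepsilon/(Hw_i)$. Summing Lemma 2 and using (2),
$$R\le(0.03+0.25+0.095+0.168)\,\varepsilon+0.08R.$$
Hence $R\le0.6\,\varepsilon$. Together with (6), this gives $V^*(s_0)-V^{\widehat\pi}(s_0)\le\varepsilon$. The event of Lemma 2 does not depend on $s_0$, so the bound holds at every state. ∎

*Proof of Proposition 1.* The weights at level $4\beta$ are nonincreasing along the ranking. A retained pair of rank $j$ therefore has $jw_j\le S+W(4\beta)+W'(4\beta)$. It receives at least $\lceil10^5H^3w_jL/\varepsilon^2\rceil$ samples, because $\lfloor2x\rfloor\ge\lceil x\rceil$ for $x\ge1$.

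The proof of Lemma 2 applies to all direct pairs, with any positive sample sizes and without the term $2\beta H$. The inequalities (5) are immediate for $V_-=0$ and $V_+=H$. The proof of Theorem 1 now applies with no shifted pairs, which are the only ones that required $\varepsilon<2G$. ∎

### A.2 Proofs of the Lower Bound

If two distributions satisfy $|p'-p|\le p/2$ coordinatewise, then, summing over their common support,
$$\mathrm{KL}(p\|p')\le\sum\frac{(p-p')^2}{p'}\le2\sum\frac{(p-p')^2}{p}.\tag{7}$$

*Proof of Lemma 4.* A generative model is a bandit whose arms are the pairs. Let $T_i$ count the queries at $i$. We use Lemma 1 of Kaufmann et al. (2016). For two bandits that differ only at arm $i$, with mutually absolutely continuous laws $p_i,p_i'$, it states that
$$\mathbb E[T_i]\,\mathrm{KL}(p_i\|p_i')\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)$$
for every event $E$ determined at an almost surely finite stopping time. Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

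Let $E$ be the event that the output is $\varepsilon$-optimal for $\mathcal M^+$. Correctness gives $\mathbb P^-(E)\le\delta$ and $\mathbb P^+(E^c)\le\delta$. Under $\mathcal M_1$, one of $E$ and $E^c$ has probability at least $1/2$. Comparing with $\mathcal M^-$ or $\mathcal M^+$, respectively, gives $K\,\mathbb E[T_i]\ge\frac12\log(1/\delta)-\log2$. ∎

*Proof of Lemma 5.* **The models are valid.** From $\beta/2\le\kappa\le1/H+\beta/2$ we get
$$\theta H/12\le g\le H/4.$$
In particular $g>\varepsilon$. Fix an active pair $i$ at $x$, and drop the index from $\Delta_i,m_i,\tau_i,f_i$. Then $m\ge2$ and
$$f=\frac{4\Delta}H+\frac{8\Delta}{\gamma G}\le\frac12+\frac{16}{1000}<0.52.$$
The probability of staying at $x$ is at least $1-1/8-0.52$, which exceeds $f/2$.

Substitute $u_0$ into (3) in $\mathcal M_0$. An active pair gives $-\gamma fg=-\Delta$. The default at $z$ gives $-\beta H/8-\gamma(1-\beta/2)g=-g$. Exits give their prescribed values. Thus $u_0$ solves the Bellman optimality equation, with the required gaps.

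The model $\mathcal M_1$ moves mass $\beta/2$ in the default at each $z$, so it is within $\beta$ of $\mathcal M_0$. In $\mathcal M_1$, the function $u\equiv0$ solves the optimality equation, and $\pi_0$ attains it.

**The hypotheses.** Put $\alpha=24\varepsilon/(Hm)$. Since $\varepsilon\le H/400$, we have $\alpha\le\tau/2$. Obtain $\mathcal M^\pm$ from $\mathcal M_1$ by replacing $p_i$ with
$$p_i^\pm=\big(\tau\pm\alpha,\ \tau\mp\alpha,\ f\pm\phi,\ 1-2\tau-f\mp\phi\big)$$
on $(\top,\bot,z,x)$. The choice of $\phi$ has two cases.

*Case 1: $48\varepsilon\le\beta Hm$.* This includes all near pairs, for which $\beta Hm=\min\{G,\beta^2H^3/\Delta\}\ge1000\varepsilon$. Take $\phi=0$. Since $2\alpha\le\beta$, both hypotheses are within $\beta$ of $\mathcal M_0$ itself. By (7),
$$\mathrm{KL}(p_i\|p_i^\pm)\le4\alpha^2/\tau=32m\alpha^2=O\big(\varepsilon^2/(H^2m)\big).$$

*Case 2: $48\varepsilon>\beta Hm$.* Then $m<H$, so $m\Delta=G$. Take $\phi=H\alpha/(\gamma g)$. We have $\phi/f=24\varepsilon/G\le1/4$, so $|p_i^\pm-p_i|\le p_i/2$.

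Let $\mathcal M_0^\pm$ be $\mathcal M_0$ with the same replacement at $i$. Substituting $u_0$ into (3) at this pair gives
$$\pm H\alpha-\gamma(f\pm\phi)g=-\Delta.$$
Hence $\mathcal M_0^\pm$ has optimal $Q$-function $Q_0$. Moreover, $\mathcal M^\pm$ is within $\beta$ of $\mathcal M_0^\pm$. This is condition 1 of Definition 1 for value learners.

Since $\phi^2/f=m\alpha^2/(\gamma g\beta)\le24m\alpha^2/\theta^2$, inequality (7) gives
$$\mathrm{KL}(p_i\|p_i^\pm)\le32m\alpha^2+6\phi^2/f=O\big(\varepsilon^2/(\theta^2H^2m)\big).$$

**No policy suits both hypotheses.** Say that a policy *commits* if it uses $i$ at $x$ and the default at $z$. For such a policy in $\mathcal M^\pm$, equation (3) gives $u(z)=(1-1/(H\kappa))\,u(x)$, and then
$$u(x)\Big[\frac1H+2\gamma\tau+\frac{\gamma(f\pm\phi)}{H\kappa}\Big]=\pm H\alpha.$$
We have $\gamma f/(H\kappa)=8\Delta/G\le8/m$ and $\phi\le f/4$. The bracket is therefore positive and at most $(1+1/4+10)/m\le12/m$. So $u(x)\ge2\varepsilon$ in $\mathcal M^+$, and $u(x)\le-2\varepsilon$ in $\mathcal M^-$.

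The policy $\pi_0$ has centered value $0$ in both hypotheses. A committing policy is thus not $\varepsilon$-optimal in $\mathcal M^-$.

Now consider a policy that does not commit, run in $\mathcal M^+$. If it avoids $i$, its value at $x$ is the same as in $\mathcal M_1$, hence at most $0$, and it loses at least $2\varepsilon$ there. If it avoids the default at $z$, it takes an exit of value at most $-g<-\varepsilon$, and it loses more than $\varepsilon$ at $z$. In either case it is not $\varepsilon$-optimal. ∎

*Proof of Lemma 6.* In $\mathcal M_0$ we have $|t_i|\le3\Delta_i\le3H/8$ and $u_0(y_i)\ge-H/4$, so all exits are valid. By (3), repeating the default at $y_i$ has centered value $t_i/(1+\gamma)$. Hence $u_0$ solves the optimality equation in $\mathcal M_0$ with the prescribed gaps, and $u\equiv0$ solves it in $\mathcal M_1$.

Obtain $\mathcal M^\pm$ from $\mathcal M_1$ by setting one $t_i$ to $\pm6\varepsilon$. Changing $t_i$ by $t$ changes the transition by $2|t|/H^2$ in $\ell_1$. The three models are therefore within $2(3bH^2+6\varepsilon)/H^2\le18b\le\beta$ of $\mathcal M_0$. The two altered probabilities equal $1/(2H)$ in $\mathcal M_1$ and move by $6\varepsilon/H^2\le1/(4H)$. By (7), the divergence is at most $288\,\varepsilon^2/H^3$.

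A policy that uses $i$ and the default at $y_i$ has centered value $\pm6\gamma\varepsilon/(1+\gamma)$ at $s_i$. This has magnitude at least $2\varepsilon$. Every other policy has value at most $0$ there, and $\pi_0$ has value $0$. So every $\varepsilon$-optimal policy for $\mathcal M^+$ makes both choices, and no $\varepsilon$-optimal policy for $\mathcal M^-$ does. ∎

*Proof of the Corollaries.* In Corollary 1, each multi-action state has $\lfloor8Ab\rfloor\ge\beta A/250$ alternatives with gap at most $bH$. They have weight $1$ at level $b$, and they are near because $\varepsilon\le bH^2$. Hence $W(b)=\Omega(\beta SA)$. In the other direction,
$$S+W(4\beta)+W'(4\beta)\le S+S\sum_{j=1}^{A-1}\frac{32\beta A}{j}=O(\beta SA\log A).$$

In Corollary 2, $N(b)=(S-2)A\ge S/2$. Every alternative has weight $\Theta(\beta H/\Delta)$ at both levels $b$ and $4\beta$. All alternatives are near at both levels in (a), and far at both levels in (b). In (b), the model learner samples only defaults, so $Z=S$ and its bound does not involve $A$. Theorems 1 and 2 now give both corollaries. ∎
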